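# When Is the Profile Likelihood of a Heteroskedastic Regression Free of Spurious Stationary Points?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive estimators in the model $Y=m(X)+\sigma(X)\varepsilon$ learn the error density $f$ from the residuals of a consistent pilot. We ask whether the likelihood equations determine $m$ and $\sigma$ with no pilot, when the density is always taken from the current residuals. Suppose that $\varepsilon$ is standardized and independent of $X$, that $f$ is continuous with $1/f$ convex, and that the true and candidate means and log-scales are bounded. We prove that the population profile likelihood is nondecreasing along every straight line toward the truth in the coordinates $(m/\sigma,1/\sigma)$. If $f$ has unbounded support, or the functions are continuous on a connected design, then every stationary point equals the truth once its residuals are standardized. No symmetry is needed, and the condition on $1/f$ covers continuous log-concave densities and Student densities. The exponent is sharp: for every $q>1$, a spurious local maximum occurs for some symmetric $f$ with $f^{-q}$ convex. For positive $f$, under further smoothness conditions, we deduce that population gradient ascent converges from any start and that all solutions of regularized sample equations are consistent.

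JEL classifications: C13, C14

Key Words: Adaptive Estimation, Conditional Heteroskedasticity, Convex Measure, Mutual Information, Profile Likelihood, Spurious Stationary Point.

## 1 Introduction

This paper concerns the location-scale regression

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the pairs $(X_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $X_i$ with mean zero and variance one. The functions $m$ and $\sigma$ and the error density $f$ are all unknown.

The shape of the likelihood has mostly been studied for known $f$. Pratt (1981) shows that the log-likelihood is concave in $(m/\sigma,1/\sigma)$ when $f$ is log-concave, and Copas (1975) proves unimodality for a Cauchy location-scale sample. Profiling out an unknown $f$ leads to a minimum-entropy criterion. Wolsztynski et al. (2005) and Fan et al. (2016) study global minimizers of such criteria. Feng et al. (2024) avoid multiple roots by restricting attention to convex losses, and Young et al. (2026) give a recent distribution-adaptive local polynomial estimator. In source separation, entropy criteria are known to have spurious local minima for multimodal sources (Vrins et al., 2007).

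Linton and Xiao (2007) propose adaptive estimators for (1.1) with constant $\sigma$. Jin, Su and Xiao (2014) allow heteroskedasticity together with asymmetric errors. They estimate $f$ from the standardized residuals of a consistent pilot, and then take a Newton-Raphson step or numerically maximize a local profile likelihood. Their construction suggests a question that they do not ask: is the pilot needed? A wrong fit produces a wrong residual density, and that density might make the wrong fit look stationary. Can a fit and its residual density confirm each other in this way?

Our answer has three parts. First, they cannot if $1/f$ is convex, apart from a degenerate case that requires bounded errors. The profile likelihood need not be concave, but it increases along straight lines toward the truth. Second, the exponent in $1/f$ cannot be improved, and heteroskedasticity is what imposes it: with a known constant scale, unimodality alone gives monotonicity. Third, for positive $f$ the monotonicity has a quadratic lower bound. Under smoothness conditions this gives a convergence rate for gradient ascent and consistency of all sample solutions.

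These results rest on one inequality. If $R=T+S\varepsilon$ has density $p$, where $(T,\log S)$ is bounded and independent of $\varepsilon$, then

$$E\left[\varepsilon\,\frac{p'(R)}{p(R)}\right]\ge -E\left[\frac1S\right]. \tag{1.2}$$

It implies that the mutual information between $(T,S)$ and $T+(S+t)\varepsilon$ is nonincreasing in $t\ge0$. The closest earlier results that we know concern constant $S$: the comparison of location experiments in Lehmann (1988), and the entropic Kneser-Poulsen inequalities of Aishwarya et al. (2023) and Aishwarya and Li (2025). They rely on conditions such as log-concavity or Gaussianity. We know of no earlier form of (1.2) with a random scale.

Most of our statements concern the population criterion. The sample result gives consistency only, and we make no claim about efficiency.

Section 2 sets up the profile likelihood, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix. We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $u_+=\max(u,0)$. The letters $c$ and $C$ denote positive constants.

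## 2 The Model and the Profile Likelihood

### 2.1 Candidates and Residuals

We maintain the following assumptions.

**A1.** $\varepsilon$ is independent of $X$, with $E\varepsilon=0$ and $E\varepsilon^2=1$. Its density $f$ is absolutely continuous and unimodal.

**A2.** $m$, $\sigma$ and $1/\sigma$ are bounded and measurable.

A *candidate* is a pair $\theta=(a,b)$ of measurable functions with $b>0$ and $a$, $b$, $1/b$ bounded. It represents the mean $a/b$ and the scale $1/b$. The truth is $\theta^\circ=(m/\sigma,1/\sigma)$. The residual of $\theta$ is

$$R_\theta=b(X)Y-a(X)=T+S\varepsilon,\qquad T=(bm-a)(X),\quad S=(b\sigma)(X).$$

Let $p_\theta$ be its density. Maximizing the expected log-likelihood over the error density gives the profile likelihood

$$\mathcal P(\theta)=\sup_{\tilde f}E\log\{b(X)\tilde f(R_\theta)\}=\int p_\theta\log p_\theta+E\log b(X). \tag{2.1}$$

The deficit $I(\theta)=\mathcal P(\theta^\circ)-\mathcal P(\theta)$ is the mutual information between $X$ and $R_\theta$.

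The criterion is unchanged by an affine transformation of the residual. We therefore measure error by

$$V(\theta)=\operatorname{Var}(T)+\operatorname{Var}(S)$$

and call $\theta$ *correct* if $V(\theta)=0$. Standardizing the residual gives the fits $m_\theta=(a+ER_\theta)/b$ and $\sigma_\theta=\operatorname{sd}(R_\theta)/b$. Since $ER_\theta=ET$ and $\operatorname{Var}(R_\theta)=(ES)^2+V(\theta)$,

$$\|m_\theta-m\|^2+\|\sigma_\theta-\sigma\|^2\le 2\,(\sup b^{-2})\,V(\theta). \tag{2.2}$$

In particular, a correct candidate returns exactly $m$ and $\sigma$.

### 2.2 The Score Equations

Put $\psi_\theta=p_\theta'/p_\theta$. The location and scale score equations, with the density taken from the candidate's own residual, are

$$E[\psi_\theta(R_\theta)\mid X]=0,\qquad E[R_\theta\psi_\theta(R_\theta)+1\mid X]=0. \tag{2.3}$$

They are the population counterparts, without smoothing or trimming, of the equations used by Jin, Su and Xiao (2014). They do not depend on the link function chosen for the variance.

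If the density were frozen, the local likelihood would be the same function of $(T,S)$ at every $x$. A unique global maximizer of that function would then give a correct candidate at once. The difficulty is that a poor fit can make $p_\theta$ multimodal, so a local search can end at different maxima for different $x$. We want to know whether such a state can persist when the density is updated.

For a second candidate $\bar\theta=(\bar a,\bar b)$, define the score in the direction of $\bar\theta$ by

$$G(\theta,\bar\theta)=E\left[\psi_\theta(R_\theta)(R_{\bar\theta}-R_\theta)+\frac{\bar b(X)}{b(X)}-1\right].$$

We call $\theta$ *stationary in a class* $\mathcal C$ if $G(\theta,\bar\theta)\le0$ for all $\bar\theta\in\mathcal C$. A solution of (2.3) has $G(\theta,\cdot)\equiv0$. Because $E[R_\theta\psi_\theta(R_\theta)]=-1$, the score toward the truth is

$$D(\theta)\equiv G(\theta,\theta^\circ)=E[\varepsilon\psi_\theta(R_\theta)]+E[1/S].$$

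Along the line $\theta(\tau)=(1-\tau)\theta+\tau\theta^\circ$, Lemma A.1 shows that

$$\mathcal P(\theta(\tau_2))-\mathcal P(\theta(\tau_1))=\int_{\tau_1}^{\tau_2}\frac{D(\theta(\tau))}{1-\tau}\,d\tau,\qquad 0\le\tau_1\le\tau_2\le1. \tag{2.4}$$

Everything thus depends on the sign of $D$. The homoskedastic case is elementary and may well be known. We record it for comparison.

**Proposition 2.1** *Suppose that A1-A2 hold and $S$ is constant. Then $D(\theta)\ge0$. If $f$ is also positive and strictly monotone on each side of its mode, then $D(\theta)>0$ unless $\theta$ is correct.*

## 3 The Main Results

We first treat the population criterion and then turn to estimation without a pilot.

### 3.1 Stationary Points of the Profile Likelihood

One further assumption is needed.

**A3.** The function $1/f:\mathbb R\to(0,\infty]$ is convex.

A3 defines the widest class of convex measures on the line in the hierarchy of Borell (1975). It is weaker than log-concavity and allows polynomial tails. For a continuous density, it implies the absolute continuity and unimodality required in A1.

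**Theorem 3.1** *Suppose that A1-A3 hold, and let $\theta$ be any candidate.*

*(i) $D(\theta)\ge0$, and $\mathcal P(\theta(\tau))$ is nondecreasing on $[0,1]$.*

*(ii) Suppose that $f$ has unbounded support, or that the law of $(T,S)$ has connected support. If $\theta$ is not correct, then $D(\theta)>0$ and $\mathcal P(\theta(\tau))$ is strictly increasing.*

*(iii) Suppose that $f>0$ on $\mathbb R$. For every compact $\mathcal K\subset\mathbb R\times(0,\infty)$ there is $c=c(f,\mathcal K)>0$ such that*

$$D(\theta)\ge cV(\theta)\quad\text{and}\quad I(\theta)\ge cV(\theta)$$

*whenever $(T,S)\in\mathcal K$ almost surely.*

Part (i) is (1.2). It is not an instance of the data-processing inequality, because the noise added along the path is the same $\varepsilon$ that is already present.

The connectedness in (ii) holds when $X$ has connected support in $\mathbb R^d$ and $m,\sigma,a,b$ are continuous. Some such condition is necessary for bounded errors. If two groups of residuals have separated supports, small changes of the fit within the class of groupwise constant candidates leave $\mathcal P$ unchanged.

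**Corollary 3.2** *Suppose that A1-A3 hold and that $\theta$ satisfies either condition in Theorem 3.1(ii). If $\theta$ solves (2.3), it is correct. It is also correct if it is stationary in a convex class $\mathcal C\ni\theta^\circ$, or is a local maximizer of $\mathcal P$ over such a class in the supremum norm.*

Convexity refers to the coordinates $(a,b)$. Examples include linear, additive and spline models for $m/\sigma$ and $1/\sigma$, and constant upper and lower bounds on $m$ and $\sigma$.

The conditions "$f^{-q}$ is convex" become weaker as $q$ increases, and all of them imply unimodality. The next theorem shows that $q=1$ is the last one under which Corollary 3.2 holds.

**Theorem 3.3** *For every $q>1$ there is a positive, symmetric, Lipschitz density $f$ that satisfies A1, is strictly decreasing in $|u|$, has $f^{-q}$ convex, and has the following property. Let $X$ be uniform on $\{1,2\}$, with $m=0$ and $\sigma=1$. Then some incorrect candidate is a local maximizer of $\mathcal P$ and solves (2.3).*

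This density meets all the conditions of Proposition 2.1. The spurious solution therefore arises from allowing a scale function, even though the true model is homoskedastic.

### 3.2 Estimation without a Pilot

Write $G(\theta,\bar\theta)=\langle\nabla\mathcal P(\theta),\bar\theta-\theta\rangle$ in $L^2(P_X)$, where

$$\nabla\mathcal P(\theta)=\big(-E[\psi_\theta(R_\theta)\mid X],\ E[Y\psi_\theta(R_\theta)\mid X]+1/b(X)\big).$$

Projected gradient ascent alternates between recomputing the residual density and taking a score step:

$$\theta_{k+1}=\Pi_{\mathcal C}\{\theta_k+\eta\nabla\mathcal P(\theta_k)\}. \tag{3.1}$$

**A4.** $f>0$ and $f'/f$ is Lipschitz. The class $\mathcal C$ is convex, is closed in $L^2(P_X)$, and contains $\theta^\circ$. Its members satisfy $|a|,b,1/b\le B$.

**Theorem 3.4** *Suppose that A1-A4 hold. There are $\eta_0>0$ and $C$, depending only on $f$ and $B$, such that for every $0<\eta\le\eta_0$ and every starting point $\theta_0\in\mathcal C$,*

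$$\|m_{\theta_k}-m\|^2+\|\sigma_{\theta_k}-\sigma\|^2\le\frac{C}{\eta k},\qquad k\ge1.$$

For the sample version, let $R_{\theta,i}=b(X_i)Y_i-a(X_i)$. Let $\hat p_\theta$ be the Gaussian kernel density estimate based on these residuals, with bandwidth $h_n=1/\log n$. Put $\hat\psi_\theta=\hat p_\theta'/(\hat p_\theta+h_n)$ and

$$\hat G(\theta,\bar\theta)=\frac1n\sum_{i=1}^n\left[\hat\psi_\theta(R_{\theta,i})(R_{\bar\theta,i}-R_{\theta,i})+\frac{\bar b(X_i)}{b(X_i)}-1\right].$$

**A5.** $f$ is positive and Lipschitz, and $X\in[0,1]^d$. For some $\alpha\in(0,1]$, $\mathcal C$ is the class of candidates with $|a|,b,1/b\le B$ whose components are $\alpha$-Hölder with constant $B$. It contains $\theta^\circ$. The nonrandom classes $\mathcal C_n\subset\mathcal C$ satisfy $\inf_{\theta\in\mathcal C_n}\|\theta-\theta^\circ\|_\infty\to0$.

**Theorem 3.5** *Suppose that A1-A3 and A5 hold. If $\hat\theta\in\mathcal C_n$ is any estimator with*

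$$\sup_{\bar\theta\in\mathcal C_n}\hat G(\hat\theta,\bar\theta)\le o_p(1), \tag{3.2}$$

*then $V(\hat\theta)\to0$ in probability. The fits obtained by standardizing its residuals with their sample mean and standard deviation are consistent for $m$ and $\sigma$ in $L^2(P_X)$.*

If $\mathcal C_n$ is convex and closed in the supremum norm, (3.2) has a solution with right-hand side zero. Indeed, it is then a variational inequality for a continuous map on a compact convex subset of $\mathbb R^{2n}$ (Hartman and Stampacchia, 1966). The theorem says that consistency does not depend on which solution is found.

## 4 Examples

Table 1 lists standardized error laws that satisfy A1 and A3. The first five rows consist of log-concave or Student-type densities. For the latter, $1/f$ is proportional to $(1+\kappa u^2)^r$ with $r\ge1/2$, after a shift and with $\kappa$ possibly different on the two half-lines. For a lognormal law whose logarithm has standard deviation $s$, differentiating twice shows that A3 holds exactly when $s\le2$.

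**Table 1: Results that apply to common error laws**

| Error law | Corollary 3.2 | Theorem 3.4 | Theorem 3.5 |
|---|---|---|---|
| Normal, logistic, skew-normal | yes | yes | yes |
| Student and two-piece Student, degrees of freedom $>2$ | yes | yes | yes |
| Laplace and asymmetric Laplace | yes | not covered | yes |
| Gamma with shape $>1$ | yes | not covered | not covered |
| Beta with both parameters $>1$ | with connectedness | not covered | not covered |
| Lognormal with $s\le2$ | yes | not covered | not covered |

The simulations of Jin, Su and Xiao (2014) use $t(4.1)$, $\chi^2(6)$ and Beta$(2,3)$ errors. Corollary 3.2 covers all three, the last for continuous candidates. The first is not log-concave and the other two are asymmetric. Beta$(2,3)$ has infinite Fisher information, which Theorem 3.1 permits.

## 5 Conclusions

When $1/f$ is convex, and apart from the separated-support case for bounded errors, a wrong fit cannot be confirmed by its own residual density. The population likelihood equations then identify the mean and variance functions without a pilot. Convexity of $f^{-q}$ for any $q>1$ is not enough. We have not characterized all densities that are free of spurious solutions. We have also not treated restricted models that are convex under another link, such as a linear model for $\log\sigma^2$.

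# APPENDIX

## A Notation and Some Preliminary Results

We drop the subscript $\theta$ when it is clear, and put $U=U(y)=(y-T)/S$. Unimodality gives $uf(u)\to0$ as $|u|\to\infty$ and $\int(1+|u|)|f'(u)|\,du<\infty$. Hence $p(y)=E[f(U)/S]$ is bounded and absolutely continuous, with $p'=E[f'(U)/S^2]$, and

$$E[(1+|R|)|\psi(R)|]=\int(1+|y|)|p'(y)|\,dy\le C. \tag{A.1}$$

The bound is uniform when $(T,S)$ is confined to a compact set. Also $E\psi(R)=0$, $E[R\psi(R)]=-1$ and $|\varepsilon|\le C(1+|R|)$. So the expectations in Section 2 exist. The integral $\int p\log p$ is finite because $p$ is bounded and has finite variance.

**Lemma A.1** *Under A1-A2, (2.4) holds.*

**Proof.** Since $f'$ and $(uf)'$ are integrable, the map $(t,r)\mapsto f((\cdot-t)/r)/r$ is continuously differentiable into $L^1$. Write $p_\tau=p_{\theta(\tau)}$. As $R_{\theta(\tau)}=R_\theta+\tau(\varepsilon-R_\theta)$, we get $\partial_\tau p_\tau=-K_\tau'$ in $L^1$, where

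$$K_\tau(y)=p_\tau(y)\,E[\varepsilon-R_\theta\mid R_{\theta(\tau)}=y].$$

This function vanishes at infinity and satisfies $|K_\tau|\le C(1+|y|)p_\tau$.

For $\delta>0$ let $\Phi_\delta(x)=(x+\delta)\log(x+\delta)-\delta\log\delta$. Its derivative is bounded and continuous on bounded subsets of $[0,\infty)$. Differentiating and integrating by parts,

$$\frac{d}{d\tau}\int\Phi_\delta(p_\tau)=\int\frac{K_\tau p_\tau'}{p_\tau+\delta}.$$

Integrate over $[\tau_1,\tau_2]$ and let $\delta\downarrow0$. On the left, $|\Phi_\delta(p_\tau)|\le p_\tau(|\log p_\tau|+C)$. On the right, (A.1) gives domination. After adding the change in $E\log b$, the left side of (2.4) equals

$$\int_{\tau_1}^{\tau_2}E\left[\psi_{\theta(\tau)}(R_{\theta(\tau)})(\varepsilon-R_\theta)+\frac{b^\circ-b}{b(\tau)}\right]d\tau,$$

where $b^\circ$ and $b(\tau)$ are the second components of $\theta^\circ$ and $\theta(\tau)$. Since $\theta^\circ-\theta=(\theta^\circ-\theta(\tau))/(1-\tau)$, the integrand is $D(\theta(\tau))/(1-\tau)$. ■

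Replacing $(\varepsilon,T)$ by $(\varepsilon-u_0,T+Su_0)$ leaves $R$ unchanged. It also leaves $D$ unchanged, because $E\psi(R)=0$. It changes $V$ by at most a constant factor. In the next two lemmas and in Sections B.1-B.2 we therefore take $0$ to be a mode of $f$; the condition $E\varepsilon=0$ is not used there. Put

$$f_0=f(0),\qquad (e_-,e_+)=\{f>0\},\qquad \Lambda_\gamma(s)=\int_0^s\frac{dr}{1+\gamma r}.$$

The next lemma is the only place where A3 enters. It writes $u_+$ as a mixture of ramps, each of which flattens $f$ on an interval.

**Lemma A.2** *Under A1 and A3 there is a measure $\nu$ on $[0,\infty)$, finite on bounded sets and with unbounded support, with the following properties. For $\gamma>0$, and for $\gamma=0$ if $\nu\{0\}>0$, there are a point $v_\gamma\in(0,e_+)$ and a nondecreasing Lipschitz function $k_\gamma$ such that:*

*(a) $k_\gamma=0$ on $(-\infty,0]$, $k_\gamma(u)\le u/v_\gamma$ on $[0,v_\gamma]$, and $k_\gamma=1$ on $[v_\gamma,\infty)$. Moreover, $v_\gamma$ increases continuously and strictly to $e_+$.*

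*(b) $F_\gamma\equiv f\,(1+\gamma k_\gamma)$ equals $f_0$ on $[0,v_\gamma]$.*

*(c) $u_+=\int k_\gamma(u)\,\nu(d\gamma)$ for $u<e_+$.*

*(d) $\int f_0\Lambda_\gamma(1)\,\nu(d\gamma)=P(\varepsilon>0)$.*

*(e) For $\gamma>0$, $-f'(u)\ge\gamma f(u)^2/(f_0v_\gamma)$ for almost every $u\in(v_\gamma,e_+)$.*

**Proof.** Let $u_1\ge0$ be the largest mode, and put $g=f_0/f-1$ on $[0,e_+)$. This function is convex, vanishes on $[0,u_1]$, and increases strictly from $0$ to $\infty$ on $[u_1,e_+)$. Its inverse $w:[0,\infty)\to[u_1,e_+)$ is concave and strictly increasing. Also $w(\gamma)/\gamma\to0$, because $uf(u)\to0$ as $u\to e_+$. Hence the right derivative $w'$ is positive and decreases to zero, and

$$w(x)=u_1+\int_{(0,\infty)}\min(x,\gamma)\,(-dw')(\gamma). \tag{A.2}$$

Set $v_\gamma=w(\gamma)$. Let $\nu$ have an atom of mass $u_1$ at zero and equal $\gamma\,(-dw')(\gamma)$ on $(0,\infty)$. It is finite on bounded sets by (A.2). Its support is unbounded because $w'$ is positive and tends to zero. For $0\le u\le v_\gamma$ define

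$$k_\gamma(u)=g(u)/\gamma\quad(\gamma>0),\qquad k_0(u)=u/u_1\quad(\text{if }u_1>0).$$

Extend each by $0$ to the left and by $1$ to the right.

Convexity of $g$ and $g(0)=0$ give (a). They also give $g'\ge\gamma/v_\gamma$ beyond $v_\gamma$, which is (e). Part (b) is the identity $f(1+g)=f_0$. Part (c) is immediate for $u\le u_1$, and is (A.2) at $x=g(u)$ for $u>u_1$. Finally, (b) gives $\int f\,dk_\gamma=f_0\Lambda_\gamma(1)$. Integrating this against $\nu$ and using (c) gives (d). ■

Let $(\tilde T,\tilde S)$ be an independent copy of $(T,S)$, with $\tilde U=(y-\tilde T)/\tilde S$.

**Lemma A.3** *Under A1-A3, put $\Delta_\gamma=E[k_\gamma(\varepsilon)\psi(R)]+f_0\Lambda_\gamma(1)E[1/S]$. Then*

$$\Delta_\gamma\ \ge\ E\int_{\{p>0\}}1\{U>v_\gamma\}\,\frac{|f'(U)|\,f(\tilde U)\,\{1-k_\gamma(\tilde U)\}}{S^2\,\tilde S\,p(y)}\,dy\ \ge\ 0. \tag{A.3}$$

**Proof.** We drop the subscript $\gamma$. Let $J(y)=E[f(U)k(U)/S]$, so that $0\le J\le p$. Put $s=J/p$ on $\{p>0\}$ and $s=0$ elsewhere. Then $E[k(\varepsilon)\psi(R)]=\int s\,p'$.

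For $\delta>0$, the function $s_\delta=J/(p+\delta)$ is absolutely continuous, takes values in $[0,1]$, and vanishes at infinity. It satisfies

$$(p+\delta)\,s_\delta'=(p+\delta+\gamma J)\,\{\Lambda(s_\delta)\}'.$$

Integrate both sides by parts. Since $p+\gamma J=E[F(U)/S]$, this gives

$$\int s_\delta\,p'=\int\Lambda(s_\delta)\,(p+\gamma J)'=E\left[\frac1S\int\Lambda\{s_\delta(T+Su)\}\,F'(u)\,du\right].$$

By dominated convergence the same identity holds with $s$ in place of $s_\delta$.

By Lemma A.2, $F$ is nondecreasing on $(-\infty,0]$, equals $f_0$ on $[0,v]$, and equals $(1+\gamma)f$ on $[v,\infty)$. In particular $\int_v^\infty|F'|=f_0$. Therefore, with $s$ evaluated at $T+Su$,

$$\Delta=E\left[\frac1S\int_{-\infty}^0\Lambda(s)F'(u)\,du+\frac1S\int_v^\infty\{\Lambda(1)-\Lambda(s)\}\,|F'(u)|\,du\right].$$

Both integrands are nonnegative. Drop the first. In the second, use $\Lambda(1)-\Lambda(s)\ge(1-s)/(1+\gamma)$ and $|F'|=(1+\gamma)|f'|$, and change variables to $y=T+Su$. Substituting

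$$1-s(y)=\frac{E[f(\tilde U)\{1-k(\tilde U)\}/\tilde S]}{p(y)}$$

gives (A.3). ■

## B Proof of the Main Results

### B.1 Proof of Proposition 2.1

After rescaling we may take $S=1$. Then $D=-E[T\psi(R)]$. Let $\bar T(y)=E[Tf(y-T)]/p(y)$ on $\{p>0\}$. It is bounded, and $p\bar T'$ is integrable. Integration by parts gives

$$D=\int_{\{p>0\}}p\,\bar T'=\int_0^\infty\left(\int_{\{p>l\}}\bar T'\right)dl.$$

Let $(y_1,y_2)$ be a component of $\{p>l\}$, so that $p(y_1)=p(y_2)=l$. Put $d(t)=f(y_2-t)-f(y_1-t)$, which satisfies $Ed(T)=0$. By unimodality, $d$ is nonpositive for $t\le y_1$, nondecreasing on $[y_1,y_2]$, and nonnegative for $t\ge y_2$. So $(t-t_0)d(t)\ge0$ for some $t_0$ and all $t$. Hence

$$l\{\bar T(y_2)-\bar T(y_1)\}=E[(T-t_0)d(T)]\ge0.$$

Under the stronger condition, $d$ vanishes only at $t_0$. The inequality is then strict unless $T$ is constant. ■

### B.2 Proof of Theorem 3.1

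**Part (i).** Integrate $\Delta_\gamma$ against $\nu$. Fubini's theorem applies by (A.1), and Lemma A.2(c)-(d) gives

$$D_+\equiv E[\varepsilon_+\psi(R)]+P(\varepsilon>0)E[1/S]=\int\Delta_\gamma\,\nu(d\gamma)\ge0. \tag{B.1}$$

The same argument applied to $(-\varepsilon,-T)$ gives

$$D_-\equiv-E[(-\varepsilon)_+\psi(R)]+P(\varepsilon<0)E[1/S]\ge0.$$

Thus $D=D_++D_-\ge0$. Monotonicity follows from (2.4).

**Part (ii).** Suppose that $D=0$. By (B.1), $\Delta_\gamma=0$ for an unbounded set of values $\gamma>0$. Fix such a $\gamma$. By Lemma A.2(a) and (e), the integrand in (A.3) is positive almost everywhere on the set where $U\in(v_\gamma,e_+)$ and $\tilde U\in(e_-,v_\gamma)$. These conditions are open. So for any two points $(t,r)$ and $(\tilde t,\tilde r)$ in the support $\mathcal M$ of $(T,S)$,

$$\{t+r\,(v_\gamma,e_+)\}\cap\{\tilde t+\tilde r\,(e_-,v_\gamma)\}=\emptyset. \tag{B.2}$$

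If $e_+=\infty$, (B.2) gives $\tilde t+\tilde rv_\gamma\le t+rv_\gamma$. Exchanging the points gives equality. Two different values of $\gamma$ then force $(t,r)=(\tilde t,\tilde r)$. The case $e_-=-\infty$ follows by reflection.

Now let both endpoints be finite, and suppose that the intervals $t+r(e_-,e_+)$ and $\tilde t+\tilde r(e_-,e_+)$ overlap. Suppose also that $t+re_+<\tilde t+\tilde re_+$. For large $\gamma$, points just below $t+re_+$ then lie in both sets in (B.2), which is impossible. So the right endpoints agree. By reflection the left endpoints agree too, and the two points coincide. It follows that every point of $\mathcal M$ is isolated. If $\mathcal M$ is connected, it is a single point.

Thus $D(\theta)>0$ for incorrect $\theta$. Along the line, $(T,S)$ is replaced by $((1-\tau)T,(1-\tau)S+\tau)$. For $\tau<1$ this preserves both incorrectness and connectedness. So (2.4) gives strict monotonicity.

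**Part (iii).** Choose a compact interval $\Gamma\subset(0,\infty)$ whose interior contains two points of the support of $\nu$. For $\gamma\in\Gamma$ put $Z=T+Sv_\gamma$ and $\tilde Z=\tilde T+\tilde Sv_\gamma$.

On the set $Z<y<\tilde Z$, the variables $y$, $U$ and $\tilde U$ lie in a fixed bounded set, and $U>v_\gamma>\tilde U$. On this set $f(\tilde U)\ge c$ by positivity, and $|f'(U)|\ge c$ by Lemma A.2(e). By Lemma A.2(a),

$$1-k_\gamma(\tilde U)\ge\min\{1,(v_\gamma-\tilde U)/v_\gamma\}\ge c(\tilde Z-y).$$

Since $p$ is bounded, (A.3) gives, uniformly in $\gamma\in\Gamma$,

$$\Delta_\gamma\ge c\,E(\tilde Z-Z)_+^2=c\operatorname{Var}(T+Sv_\gamma).$$

The matrix $\int_\Gamma(1,v_\gamma)^\top(1,v_\gamma)\,\nu(d\gamma)$ is positive definite. So (B.1) yields $D\ge cV$.

For the bound on $I$, enlarge $\mathcal K$ to a compact convex set that contains the point $(T,S)$ of the truth. Since $V(\theta(\tau))=(1-\tau)^2V(\theta)$, (2.4) gives $I(\theta)\ge cV(\theta)/2$. ■

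### B.3 Proof of Corollary 3.2

A solution of (2.3) has $D(\theta)=0$. A stationary point in a class containing $\theta^\circ$ has $D(\theta)\le0$. In a convex class the line $\theta(\tau)$ is feasible and tends to $\theta$ uniformly as $\tau\downarrow0$, so at a local maximizer $\mathcal P$ cannot be strictly increasing along it. In each case Theorem 3.1(ii) shows that $\theta$ is correct. ■

### B.4 Proof of Theorem 3.3

For $M>1$ let

$$f(u)\propto\{1+M^{q-1}(|u|-1)_+\}^{-1/q}\,e^{-|u|/M}.$$

Then $f^{-q}$ is a product of positive, nondecreasing, convex functions of $|u|$, so it is convex. The other stated regularity properties are clear, and $f'/f$ is bounded. Rescaling $f$ to unit variance affects nothing below.

As $M\to\infty$, the unnormalized density tends to $1$ on $[0,1]$. At $u=1+Mz$ with $z>0$, $M$ times the unnormalized density equals

$$(M^{-q}+z)^{-1/q}e^{-z-1/M}.$$

This converges in $L^1(0,\infty)$ to $z^{-1/q}e^{-z}$, which is integrable because $q>1$. So, up to $o(1)$ in total variation, $|\varepsilon|$ is a mixture of $\xi$ and $M\zeta$ with fixed positive weights. Here $\xi$ is uniform on $[0,1]$ and $\zeta$ is gamma with shape $1-1/q$.

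By affine invariance, we may take the residual of a candidate to be $\varepsilon$ when $X=1$ and $t+\lambda\varepsilon$ when $X=2$. Call the two densities $f_1$ and $f_2$. Then $I=\log2-H(t,\lambda)$, where $H$ is the conditional entropy of $X$ given the residual. The identity

$$(x+y)\log(x+y)-x\log x-y\log y=\int_0^x\int_0^y\frac{dl_2\,dl_1}{l_1+l_2}$$

gives

$$H(t,\lambda)=\int_0^\infty\int_0^\infty\frac{\big|\{f_1>2l_1\}\cap\{f_2>2l_2\}\big|}{l_1+l_2}\,dl_1\,dl_2.$$

The level sets are intervals, and they are concentric when $t=0$. Hence $H(t,\lambda)\le H(0,\lambda)$.

At $t=0$ let $O(\lambda)=\int\min(f_1,f_2)$. With $h_2$ the binary entropy function, concavity gives

$$O(\lambda)\log2\le H(0,\lambda)\le h_2(O(\lambda)/2).$$

For $\lambda=\sqrt M$, the two mixtures live on the scales $\{1,M\}$ and $\{M^{1/2},M^{3/2}\}$. So $O(\sqrt M)\to0$. For $\lambda=M$, they contain the overlapping components $M\zeta$ and $M\xi$. So $O(M)$ stays bounded away from zero.

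Fix $M$ so large that $H(0,M)>H(0,\sqrt M)$. The function $H(0,\cdot)$ is continuous and tends to zero at infinity. Its maximum over $[\sqrt M,\infty)$ is therefore attained at some $\lambda_*>\sqrt M$. The candidate $\theta$ with $a=0$, $b(1)=1$ and $b(2)=\lambda_*$ is incorrect, and it is a local maximizer of $\mathcal P$.

Finally, by (2.1), the function $\bar\theta\mapsto E\log\{\bar b(X)p_\theta(R_{\bar\theta})\}$ lies below $\mathcal P$ and agrees with it at $\theta$. So it also has a local maximum at $\theta$. It is differentiable there, because $\log p_\theta$ is Lipschitz and $R_\theta$ has a density given $X$. Its first-order conditions are (2.3). ■

### B.5 Proof of Theorem 3.4

By A4, $|f'(u)/f(u)|\le C(1+|u|)$. Hence $|\psi_\theta(y)|\le C(1+|y|)$, and $\nabla\mathcal P(\theta)$ is bounded.

Also by A4, $e^{Cy^2}f((y-T)/S)$ is log-convex in $y$ for $C$ large. Mixtures of log-convex functions are log-convex, so $\log p_\theta(y)+Cy^2$ is convex. Combine its tangent inequality with (2.1), the bound $E(R_{\bar\theta}-R_\theta)^2\le C\|\bar\theta-\theta\|^2$, and a Taylor expansion of $\log\bar b$. For all candidates obeying fixed bounds, this gives

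$$\mathcal P(\bar\theta)\ge E\log\{\bar b(X)p_\theta(R_{\bar\theta})\}\ge\mathcal P(\theta)+G(\theta,\bar\theta)-\frac{\|\bar\theta-\theta\|^2}{2\eta_0} \tag{B.3}$$

for some $\eta_0>0$.

Write $I_k=I(\theta_k)$ and $V_k=V(\theta_k)$. The point $\theta_{k+1}$ maximizes $G(\theta_k,\bar\theta)-\|\bar\theta-\theta_k\|^2/(2\eta)$ over $\mathcal C$. Compare it with $(1-\tau)\theta_k+\tau\theta^\circ$. By (B.3) and Theorem 3.1(iii),

$$I_k-I_{k+1}\ge\max_{0\le\tau\le1}\{c\tau V_k-C\tau^2/\eta\}\ge c\eta V_k^2.$$

The last step takes $\tau$ to be a small multiple of $\eta V_k$.

Next, let $\theta^\dagger$ be the correct candidate whose $(T,S)$ is the mean of that of $\theta_k$. Then $G(\theta^\dagger,\cdot)\equiv0$ and $\|\theta_k-\theta^\dagger\|^2\le CV_k$. Applying (B.3) at $\theta^\dagger$ gives $I_k\le CV_k$.

Hence $I_{k+1}\le I_k-c\eta I_k^2$. As in the standard analysis of gradient methods, this implies $I_k\le1/(c\eta k)$. Theorem 3.1(iii) and (2.2) complete the proof. ■

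### B.6 Proof of Theorem 3.5

Write $h=h_n$. Let $p_h$ be $p_\theta$ convolved with the Gaussian kernel of bandwidth $h$, and put $\psi_h=p_h'/(p_h+h)$. All bounds below are uniform over $\theta,\bar\theta\in\mathcal C$.

**Step 1: the smoothing error.** Since $f$ is Lipschitz, $|p_h-p|\le Ch$. Therefore $p+h\le C(p_h+h)$, and

$$E[(1+|R|)|\psi_h(R)-\psi(R)|]\le C\int(1+|y|)\,|p_h'-p'|+C\int(1+|y|)\,|p'|\,\frac{h}{p+h}.$$

The first term tends to zero because $(1+|u|)f'$ is integrable. For the second, $p$ is uniformly bounded below on each compact set, and the tails of $(1+|y|)|p'|$ are uniformly small. So it tends to zero too.

**Step 2: the sampling error.** Let $\mathcal H$ consist of the functions $H(x,e)$ with $|H|\le1+|e|$ and

$$|H(x,e)-H(\bar x,\bar e)|\le(1+|e|+|\bar e|)^2\,(|x-\bar x|^\alpha+|e-\bar e|).$$

Let $P$ and $P_n$ be the true and empirical laws of $(X,\varepsilon)$. Truncate at $|e|\le M$, and divide $[0,1]^d\times[-M,M]$ into cubes of side at most $\rho$. Using $E\varepsilon^2=1$ for the tail and Cauchy-Schwarz for the cell frequencies,

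$$\sup_{H\in\mathcal H}|(P_n-P)H|=O_p\left(M^{-1}+M^2\rho^\alpha+M\sqrt{M\rho^{-d-1}/n}\right).$$

This is $O_p(n^{-\kappa})$ if $M=n^\kappa$, $\rho=n^{-3\kappa/\alpha}$ and $\kappa>0$ is small.

For each $y$, the kernel and its derivative at $y-R_\theta$ belong to $\mathcal H$ after division by a power of $\log n$. So $\sup_{\theta,y}|\hat\psi_\theta(y)-\psi_h(y)|=o_p(1)$. The function

$$\psi_h(R_\theta)(R_{\bar\theta}-R_\theta)+\bar b/b-1$$

also belongs to $\mathcal H$ after such a division, because $\psi_h$ and $\psi_h'$ are bounded by powers of $\log n$. Together with Step 1, this gives $\sup|\hat G-G|=o_p(1)$.

**Step 3: conclusion.** Choose $\theta_n^\circ\in\mathcal C_n$ with $\|\theta_n^\circ-\theta^\circ\|_\infty\to0$. By (A.1),

$$|G(\theta,\theta_n^\circ)-D(\theta)|\le C\|\theta_n^\circ-\theta^\circ\|_\infty.$$

Theorem 3.1(iii), Step 2 and (3.2) now give

$$cV(\hat\theta)\le D(\hat\theta)\le\hat G(\hat\theta,\theta_n^\circ)+o_p(1)\le o_p(1).$$

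The class $\mathcal C$ is totally bounded in the supremum norm and $E\varepsilon^2<\infty$. So the first two sample moments of $R_\theta$ converge uniformly over $\mathcal C$. The last assertion follows from (2.2). ■
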